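# ON THE CONVERGENCE OF FRACTILE ESTIMATES OF CONDITIONAL QUANTILES IN SEVERAL VARIABLES

Claude

*Autonomous unpublished manuscript*

A conditional quantile function of $h\ge2$ variates is estimated from $k^h$ nested fractile groups of $\lceil k^\gamma\rceil$ observations each. We determine the sequences of $k$ along which the estimate converges at almost every point, almost surely or in probability, for all designs on the unit cube with continuous, strictly increasing marginals and all conditional distributions satisfying Bhattacharya's continuity conditions. For two variates and $\gamma\ge2$, the answer depends on the arithmetic of the numbers $k$. For two variates we also determine the designs that give uniform convergence.

## 1. Introduction.

Bhattacharya [2] estimated a conditional quantile of $Y$ given a real $X$ by sorting the observations on $X$, forming $k$ groups of $n$, and taking a sample quantile of $Y$ in each group. He proved uniform convergence for continuous quantile functions. For $X=(X_1,\ldots,X_h)$ he repeated the grouping one coordinate at a time, and stated that the same conclusion holds. A new difficulty arises in that case. A group may straddle a sparsely populated region and so contain observations that are far apart. The uniform statement is in fact false, and one is led to ask for which choices of $n$ and $k$ the estimate converges at a typical point.

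The same partition was later used by Gessaman [9]. Consistency in an integrated sense for partitions of this kind is treated by Devroye, Györfi and Lugosi [5, Chapter 21] and Nobel [13]. It requires only that large cells have small total probability, which does not prevent a point from lying in a large cell infinitely often. Gordon and Olshen [10] studied almost sure convergence of recursive partitioning estimates. Olshen [14] showed that it can fail for integrable regression functions even when all cells shrink, a kind of failure that cannot occur for continuous functions. More recently, Cattaneo, Feng and Shigida [4] have given a uniform theory, covering quantiles, for regular partitions, and Bettinger, Portier and Saumard [1] have studied pointwise convergence for purely random partitions.

Here we take $n=\lceil k^\gamma\rceil$, let $k$ run through a set $S$, and ask for convergence at almost every point under every distribution allowed in section 2. For $h\ge2$, almost sure convergence holds exactly when $\sum_{k\in S}1/k<\infty$, with one exception. When $h=2$ and $\gamma\ge2$, this series must be replaced by the series of Catlin's conjecture in Diophantine approximation, and the resulting condition is strictly weaker. Convergence in probability holds for every $S$ when $h=2$, $\gamma<2$ or $h=3$, $\gamma<1/2$. In all other cases it has the same criterion as almost sure convergence.

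A simple design shows why arithmetic enters. Let $(X_1,X_2)$ lie on two parallel rising segments, with $X_1$ uniform. Within a vertical strip, one group usually joins the right end of the lower segment to the left end of the upper one. A point of the lower segment belongs to this group only if it is within about $k^{-2}$ of the edge of the strip, and the edges are close to the fractions $r/k$.

Section 3 treats uniform convergence. Sections 4 and 5 give sufficient and necessary conditions for convergence at almost every point, and section 6 combines them.

## 2. The problem, assumptions and notation.

Let $h\ge2$, $0<p<1$ and $\gamma>0$ be fixed. Let $F$ be the distribution of $X$, let $G_x$ be the conditional distribution function of $Y$ given $X=x$, and let $\phi_p(x)$ be its $p$-quantile. For $B\subset[0,1]^j$ we write $F(B)=P[(X_1,\ldots,X_j)\in B]$. The assumptions are these.

(i) $X$ takes values in $[0,1]^h$.

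(ii) Each coordinate of $X$ has a distribution function that is continuous and strictly increasing on $[0,1]$.

(iia) Each $G_x$ is continuous, and strictly increasing where $0<G_x<1$.

(iii) $\phi_p$ is continuous.

(iv) $\sup_x|\phi_{p'}(x)-\phi_p(x)|\to0$ as $p'\to p$.

They are the assumptions of [2], with (ii) imposed on each coordinate. For vector-valued $X$, [2] imposes continuity and strict increase on the successive conditional distributions of the coordinates. The counterexample in section 3 satisfies that requirement also. The designs in section 5 are singular and do not.

Put
$$n=\lceil k^\gamma\rceil,\qquad N=nk^h,\qquad \beta=h+\gamma,$$
so that $k^\beta\le N\le2k^\beta$. We use the first $N$ terms of a single infinite sequence of independent observations on $(X,Y)$.

Cut $[0,1]$ at the order statistics of ranks $N/k,\ldots,(k-1)N/k$ of the first coordinates. The resulting intervals, closed on the right, are the *strips*, or cells of order 1. A cell of order $j<h$ is a box in $[0,1]^j$ holding $N/k^j$ observations. Cutting in the same way by their $(j+1)$-th coordinates gives $k$ cells of order $j+1$. The estimate $f_{nk}(x)$ is the $[np]$-th smallest value of $Y$ in the cell of order $h$ that contains $x$.

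Let $S$ be an infinite set of positive integers. We call $S$ *strongly universal* if, under every distribution satisfying (i)–(iv) and for $F$-almost every $x$,
$$f_{nk}(x)\to\phi_p(x)\quad\text{as }k\to\infty\text{ in }S$$
with probability one. We call $S$ *weakly universal* if the same holds with convergence in probability.

For a rational $\rho\in(0,1]$, let $m(\rho)$ be the least $k\in S$ for which $k\rho$ is an integer, or $\infty$ if there is none. Define
$$H(S)=\sum_{k\in S}\frac1k,\qquad R(S)=\sum_{\rho}\frac1{m(\rho)^2}.$$
The first series gives weight $k^{-2}$ to each of the fractions $1/k,\ldots,k/k$. The second counts each rational only at its first appearance. Thus $R(S)\le H(S)$.

The letters $c$ and $C$ denote positive constants that do not depend on $k$. Besides standard facts about order statistics and empirical distribution functions, we need four results.

**Theorem (Vapnik and Chervonenkis; see [3, Theorem 5.1]).** If $P_N$ is the empirical measure of $N$ independent observations from a distribution $P$ on $\mathbb R^{h+1}$, then
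$$|P_N(B)-P(B)|\le t\sqrt{\max\{P_N(B),P(B)\}}\quad\text{for all boxes }B, \tag{1}$$
except with probability at most $8(2N+1)^{2h+2}e^{-Nt^2/4}$.

**Theorem (Kochen and Stone [11]).** If $\sum P(A_k)=\infty$ and
$$\sum_{k<k'\le T}P(A_k\cap A_{k'})\le C\Big(\sum_{k\le T}P(A_k)\Big)^2 \tag{2}$$
for all large $T$, then infinitely many $A_k$ occur with positive probability.

**Theorem (Koukoulopoulos and Maynard [12, Theorem 2], conjectured by Catlin).** Let $\Delta_k\ge0$, and suppose that $\sum_\rho\sup\{\Delta_k:k\rho\in\mathbb Z\}=\infty$, the sum being over the rationals in $(0,1]$. Then for almost every $t\in[0,1]$ there are infinitely many pairs of integers $0\le r\le k$ with $|t-r/k|\le\Delta_k$.

**Theorem (Erdős [7]).** The density of the integers having a divisor in $(T,2T]$ tends to zero as $T\to\infty$.

## 3. Uniform convergence of $f_{nk}$.

Two lemmas reduce our questions to the shape of the cells.

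**Lemma 1.** With probability one, uniformly over all boxes $B$,
$$|P_N(B)-P(B)|=o\big(\max\{P_N(B),k^{-h}\}\big).$$
In particular, for all large $k$, every cell $Q$ of order $j$ satisfies
$$\tfrac12k^{-j}\le F(Q)\le2k^{-j}. \tag{3}$$

**Proof.** Take $t^2=k^{-h}/\log k$ in (1). Then $Nt^2=n/\log k$, so the exceptional probabilities are summable. The right side of (1) is at most $(\log k)^{-1/2}\max\{P_N(B),P(B),k^{-h}\}$, and the assertion follows.

**Lemma 2.** For each $\eta>0$ there is a $\delta>0$ with the following property. With probability one, for all large $k$, we have $|f_{nk}(x)-\phi_p(x)|\le\eta$ at every $x$ whose cell has no side longer than $\delta$.

**Proof.** As in [2], choose $\epsilon$ so that $|\phi_{p\pm\epsilon}-\phi_p|<\eta/2$ everywhere. Choose $\delta$ so that $\phi_p$ varies by less than $\eta/2$ on any box with sides at most $\delta$. If the cell $Q$ of $x$ is such a box, then
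$$P[Y\le\phi_p(x)-\eta\mid X\in Q]\le p-\epsilon,\qquad P[Y\le\phi_p(x)+\eta\mid X\in Q]\ge p+\epsilon .$$
By Lemma 1 the corresponding sample proportions differ from these probabilities by $o(1)$, uniformly. Since $[np]/n\to p$, the lemma follows.

Write $d_{nk}=\sup_x|f_{nk}(x)-\phi_p(x)|$. From now on $V$ is a standard normal variable independent of $X$, and $\Phi$ is its distribution function.

**Theorem 1.** Let $h=2$, let $F$ satisfy (i) and (ii), and let $k$ run through all positive integers. Consider the condition that, for every interval $J\subset[0,1]$ of positive length,
$$F(I\times J)/F(I)^2\to\infty\quad\text{uniformly over intervals }I\text{ as }F(I)\downarrow0. \tag{4}$$
If (4) holds, then $d_{nk}\to0$ with probability one whenever (iia)–(iv) hold. If it fails, then for $Y=X_2+V$ the distance $d_{nk}$ does not tend to zero even in probability.

**Proof.** The strips shrink uniformly, by (ii) and (3). Divide $[0,1]$ into finitely many intervals of length at most $\delta/2$. If a cell $I\times J'$ has second side longer than $\delta$, then $J'$ contains one of these intervals $J$, and (3) gives $F(I\times J)/F(I)^2\le8$. Under (4) this is impossible for large $k$, so Lemma 2 applies.

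If (4) fails, there are an interval $J$, a constant $a$, and intervals $I_i$ such that $\epsilon_i=F(I_i)\to0$ and $F(I_i\times J)\le a\epsilon_i^2$. Take $k=\lceil5/\epsilon_i\rceil$. For large $i$, (3) shows that $I_i$ contains a strip, and that at most $72a$ cells of this strip have their second side inside $J$. Some cell therefore has second side of length at least $|J|/(72a+2)$. Since $\phi_p(x)=x_2+\Phi^{-1}(p)$, the distance $d_{nk}$ is at least half this length.

For an example, let $(X_1,X_2)$ have density $x_1$ where $x_2>1/2$ and $2-x_1$ where $x_2\le1/2$. Let any further coordinates be independent and uniform, and let $Y=X_2+V$. If the conditional distribution of $X_2$ at $x_1=0$ is taken to be uniform, all the assumptions of the last section of [2] hold. By (3), the part of the first strip above $1/2$ has probability at most $k^{-2}$ and meets at most three cells of order 2. Hence, with probability one, $d_{nk}\ge1/12$ for all large $k$. No choice of $S$ or $\gamma$ restores uniform convergence.

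## 4. Sufficient conditions for convergence at almost every point.

By (ii) we may transform $X_1$ to be uniform. Fix $\delta>0$ and call a side of a cell *long* if its length exceeds $\delta$. In view of Lemma 2, we need only control the long sides of the cell of $x$, for each $\delta$. By (3), the first side is eventually never long.

Divide $[0,1]$ into $\lceil2/\delta\rceil$ equal intervals. Let $J^-(t)$ and $J^+(t)$ be the parts of the interval containing $t$ that lie to the left and to the right of $t$. For a box $B\subset[0,1]^j$ with $j<h$, put
$$T(B,\epsilon)=\Big\{x:\ (x_1,\ldots,x_j)\in B,\ \ \min_\pm F\big(B\times J^\pm(x_{j+1})\big)\le\epsilon\Big\}.$$
Throughout this section, $K$ is the power of 2 with $K\le k<2K$.

**Lemma 3.** (a) $F(T(B,\epsilon))\le C\epsilon$, where $C$ depends only on $\delta$.

(b) Suppose that (3) holds and that the $(j+1)$-th side of the cell of $x$ is long. Then $x\in T(B,2K^{-j-1})$ for every box $B$ that contains $(x_1,\ldots,x_j)$ and lies in its cell of order $j$.

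**Proof.** Within one of the intervals, the points $t$ with $F(B\times J^-(t))\le\epsilon$ form an initial segment whose measure under $F(B\times\cdot)$ is at most $\epsilon$. The same argument applies to $J^+$, which proves (a). A long side through $x_{j+1}$ contains $J^-(x_{j+1})$ or $J^+(x_{j+1})$, which proves (b).

Part (b) lets us compare different values of $k$ by using boxes that depend on only one cut in each coordinate. Divide the first axis into $8K$ equal intervals $D$, and put
$$D^-(b)=D\cap(-\infty,b],\qquad D^+(b)=D\cap(b,\infty).$$
Under (3) a strip $I$ is longer than $D$. So a nonempty intersection $I\cap D$ equals $D$ or $D^\pm(b)$, where $b$ is an end of $I$.

**Lemma 4.** The set $S$ is strongly universal if $H(S)<\infty$. When $h=2$ and $\gamma\ge2$, it is enough that $R(S)<\infty$.

**Proof.** By Fubini's theorem, it suffices to show that for almost every sample, $F$-almost every $x$ has a long side for only finitely many $k\in S$.

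A cell of order $j-1$ gives rise to at most $1/\delta$ cells of order $j$ whose last side is long. By (3), the points having a long side form a set of $F$-measure at most $2h/(\delta k)$. The Borel–Cantelli lemma gives the first assertion.

Now let $h=2$ and $\gamma\ge2$. Let $\epsilon_K$ be the supremum, over all sample sizes at least $K^4$, of the Kolmogorov distance between the empirical and true distributions of $X_1$. These distances form a reversed submartingale, and their second moments are of the order of the reciprocal of the sample size. Doob's inequality gives $E\epsilon_K\le CK^{-2}$. Since $N\ge K^4$, the $r$-th cut of the first axis is within $\epsilon_K$ of $r/k$.

Let $\mathcal R_K$ be the set of distinct numbers $r/k$ with $1\le r\le k$, $k\in S$ and $K\le k<2K$. Suppose that $x$ has a long second side for one of these $k$. Then $x\in T(I\cap D,2K^{-2})$, where $I$ and $D$ contain $x_1$. Moving the relevant cut to $r/k$ changes $I\cap D$ by a set of probability at most $\epsilon_K$. Hence either $x_1$ is within $\epsilon_K$ of $\mathcal R_K$, or
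$$x\in T(I',2K^{-2}+\epsilon_K),$$
where $I'$ is one of the intervals $D$ or $D^\pm(\rho)$, $\rho\in\mathcal R_K\cap D$. By Lemma 3(a), all such $x$ form a set of $F$-measure at most
$$C(K+|\mathcal R_K|)(K^{-2}+\epsilon_K).$$
The sum of these bounds over $K$ has finite expectation, because
$$\sum_K\frac{|\mathcal R_K|}{K^2}\le\sum_\rho\ \sum_{K>m(\rho)/2}K^{-2}\le6R(S).$$
The Borel–Cantelli lemma completes the proof.

For smaller groups the cuts fluctuate more widely, and a fixed point is unlikely to be badly placed for any one $k$.

**Lemma 5.** If $h=2$ and $\gamma<2$, or if $h=3$ and $\gamma<1/2$, then every $S$ is weakly universal.

**Proof.** Fix $x$ with $0<x_1<1$. Let $I$ be the strip and $D$ the interval containing $x_1$.

*The second side.* For each $D$, define a measure $\Lambda_D$ on the subintervals of $D$. It consists of a unit mass at $D$ and the images of $K^{\beta/2}\,db$, $b\in D$, under the two maps $b\mapsto D^\pm(b)$. The masses of all the $\Lambda_D$ add up to at most $CK^{\beta/2}$.

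With probability tending to one, every cut of the first axis is within $1/(4k)$ of its nominal value $r/k$. On this event, the ends of $I$ are among at most three cuts whose indices are determined by $x_1$ and $k$. Each of these has a beta density bounded by $C_x\sqrt N$. So the distribution of $I\cap D$, restricted to this event, is at most $C_x\Lambda_D$. By Lemma 3(b),
$$P[\text{the second side of the cell of }x\text{ is long}]\le C_xW_K(x)+o(1),$$
where
$$W_K(x)=\sum_D\Lambda_D\{I':x\in T(I',2K^{-2})\}.$$
This function depends on $k$ only through $K$. Lemma 3(a) gives $\int W_K\,dF\le CK^{\beta/2-2}$, which is summable over powers of 2 because $\beta<4$. Hence $W_K(x)\to0$ for $F$-almost every $x$. This settles the case $h=2$.

*The third side.* Let $h=3$ and fix $0<\alpha<1-2\gamma$. Call the $s$-th cut of a strip *central* if $k^{1-\alpha}\le s\le k-k^{1-\alpha}$. At most $Ck^{2-\alpha}$ cells of order 2 fail to lie between two central cuts. The points over these cells that have a long third side form a set of $F$-measure at most $Ck^{-1-\alpha}$. This is summable over all $k$, so we may disregard these cells.

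Let $\hat D$ be the set of points within $2/K$ of $D$, and put $\nu_D=F(\hat D\times\cdot)$. This is a nonatomic measure on the second axis, of mass at most $5/K$. Divide that axis into at most $CK$ intervals $E$ with $\nu_D(E)\le1/(16K^2)$. Let $\Lambda'_D$ consist of a unit mass at each $E$ and the images of $K^{(\beta+1+\alpha)/2}\nu_D(db)$, $b\in E$, under $b\mapsto E^\pm(b)$. Its mass is at most $CK^{(\beta-1+\alpha)/2}$.

Condition on the cuts of the first axis, supposing them to be within $1/(4k)$ of their nominal values. The strip $I$ holds $M=N/k$ observations. Apart from the observation defining its right end, if there is one, their second coordinates are independent with distribution
$$\mu=F(I\times\cdot)/F(I)\le2k\nu_D .$$
Since $M\ge k^{2+\gamma}$, with probability tending to one the distribution function of $\mu$ at the $s$-th cut is within $1/(4k)$ of $s/k$ for every $s$. On this event, the second side $I_2$ of the cell of $x$ has its ends among at most three cuts with specified indices. Also $\nu_D(I_2)>1/(16K^2)$. So if $E$ contains $x_2$, then $I_2\cap E$ equals $E$ or $E^\pm(b)$, where $b$ is one of these cuts.

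A specified central cut is supplied by the exceptional observation with probability $O((Mk^{-\alpha})^{-1/2})=o(1)$, by the usual bound on binomial probabilities. Otherwise it is one of two order statistics of the independent observations. Each of these has density at most $C(Mk^\alpha)^{1/2}$ with respect to $\mu$, and so at most $CK^{(\beta+1+\alpha)/2}$ with respect to $\nu_D$. Outside the excluded events, the conditional distribution of $I_2\cap E$ is therefore at most $C\Lambda'_D$.

For almost every $x$, it follows that the third side is long with probability at most $C_xW'_K(x)+o(1)$, where
$$W'_K(x)=\sum_D(\Lambda_D\times\Lambda'_D)\{(I',I''):x\in T(I'\times I'',2K^{-3})\}.$$
By Lemma 3(a),
$$\int W'_K\,dF\le CK^{\beta/2}K^{(\beta-1+\alpha)/2}K^{-3}=CK^{\gamma-1/2+\alpha/2}.$$
The exponent is negative, so $W'_K\to0$ almost everywhere, as before.

## 5. Necessary conditions for convergence at almost every point.

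We use two families of distributions, indexed by $\ell=1$ and $\ell=2$, with $\ell<h$. All coordinates other than $X_{\ell+1}$ are independent and uniform. Independently of them, $\xi$ equals 0 with probability $\theta\in(0,1)$ and 1 otherwise. Put
$$X_{\ell+1}=\tfrac12\{\psi(X_1,\ldots,X_\ell)+\xi\},\qquad Y=X_{\ell+1}+V. \tag{5}$$

For $\ell=1$ take $\psi(x_1)=x_1$. This gives the two segments of the introduction.

For $\ell=2$ we use the familiar interlacing of digits. Let $\psi_0(t_1,t_2)$ be the number whose binary digits are taken alternately, seven from $t_1$ and five from $t_2$. This function increases in each argument and carries the uniform distribution on the square to the uniform distribution on $[0,1]$. The inverse image of a dyadic interval of length $2^{-12i}$ is a dyadic rectangle with sides $2^{-7i}$ and $2^{-5i}$. Take $\psi(z)=\psi_0(z+\omega\bmod1)$, with a parameter $\omega\in[0,1)^2$. For each $z$ and almost every $\omega$, the function $\psi$ is continuous at $z$.

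Every distribution (5) satisfies (i)–(iv), with the linear quantile function $\phi_p(x)=x_{\ell+1}+\Phi^{-1}(p)$. We choose $\theta$ and $\omega$ independently and uniformly, and include this choice in the probabilities below.

Let $n'=N/k^{\ell+1}$. Call $k$ *critical* for $z\in[0,1]^\ell$ if at most $n'/4$ of the observations in the cell of order $\ell$ containing $z$ have a $\psi$-value of at least $\psi(z)$.

**Lemma 6.** (a) If $\limsup_{k\in S}P[k\text{ is critical for }z]>0$ for a set of $z$ of positive Lebesgue measure, then $S$ is not weakly universal.

(b) Let $z$ be uniform and independent of everything else. If with positive probability infinitely many $k\in S$ are critical for $z$, then $S$ is not strongly universal.

**Proof.** Condition on $z$, $\omega$ and the first $\ell$ coordinates of all the observations. These determine which $k$ are critical. Let $L$ be the number of observations with $\xi=0$ in the cell of order $\ell$ containing $z$. Because $\theta$ is uniform, $L$ is uniform on $\{0,\ldots,n'k\}$. So, with conditional probability tending to $1/4$, the remainder of $L$ modulo $n'$ lies in $[n'/2,3n'/4]$. Call $k$ *bad* if this happens and $k$ is critical.

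Let $x$ have first coordinates $z$ and $x_{\ell+1}=\psi(z)/2$, and let $k$ be bad. The observations with $\xi=0$ come first in the order of $X_{\ell+1}$. The group of order $\ell+1$ containing the last of them has at least $n'/2$ members with $\xi=0$ and at least $n'/4$ with $\xi=1$. As $k$ is critical, this group has members on both sides of $x_{\ell+1}$. Its cell is therefore that of $x$.

By Lemma 1, the probability of $X_{\ell+1}>1/2$ given this cell is at least $1/5$ when $k$ is large. The same holds for the cell $Q$ of order $h$ containing $x$, since the remaining coordinates are independent. The cell of order $\ell$ shrinks to $z$, so on $Q$ the variable $X_{\ell+1}$ is within $o(1)$ of $x_{\ell+1}+\xi/2$. Writing $y_p=\Phi^{-1}(p)$, we obtain
$$P[Y\le\phi_p(x)+\eta\mid X\in Q]\le\tfrac45\Phi(y_p+\eta)+\tfrac15\Phi(y_p+\eta-\tfrac12)+o(1),$$
where $\theta$ and $\omega$ are held fixed. For a small $\eta>0$ depending only on $p$, the right side has a limit below $p$. By Lemma 1, with probability one,
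$$f_{nk}(x)>\phi_p(x)+\eta\quad\text{for all large bad }k. \tag{6}$$

In case (a), the probability of the inequality in (6) has a positive upper limit along $S$, for a set of $z$ of positive measure. By Fatou's lemma and Fubini's theorem, the same is true for some fixed $(\theta,\omega)$.

In case (b), condition as above and suppose that infinitely many $k\in S$ are critical. By Fatou's lemma, infinitely many are bad with conditional probability at least $1/4$. Fubini's theorem again allows us to fix $(\theta,\omega)$.

In both cases the points $x$ concerned have positive $F$-measure, since $\theta>0$.

**Lemma 7.** If $h=2$, $\gamma\ge2$ and $R(S)=\infty$, then $S$ is not weakly universal.

**Proof.** Take $\ell=1$. Apply the theorem of Koukoulopoulos and Maynard with $\Delta_k=1/(16k^2)$ for $k\in S$ and $\Delta_k=0$ otherwise. By the symmetry $z\mapsto1-z$, a set of $z\in(0,1)$ of measure at least $1/2$ satisfies
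$$0\le r/k-z\le1/(16k^2)$$
for infinitely many $k\in S$ and suitable $r$.

Since $N\ge k^4$, the asymptotic normality of sample quantiles shows that the $r$-th cut falls in $(r/k,\ r/k+1/(16k^2)]$ with probability at least $c$. The strip of $z$ then ends within $1/(8k^2)$ to the right of $z$. By Lemma 1, with probability tending to one every interval of this length holds at most $n'/4$ observations. So $k$ is critical with probability at least $c-o(1)$, and Lemma 6(a) applies.

With three variates we can use the corners of the cells instead of the ends of the strips. Repetitions among the fractions then cease to matter, as in Gallagher's theorem on simultaneous approximation [8]. The restriction to primitive points in the next proof comes from that work.

**Lemma 8.** If $h\ge3$, $\beta\ge7/2$ and $H(S)=\infty$, then $S$ is not weakly universal.

**Proof.** Take $\ell=2$, and put $u=2^{-11}k^{-7/4}$ and $v=2^{-11}k^{-5/4}$. For $k\in S$, let $A_k$ be the union of the rectangles
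$$[r/k-u,\ r/k]\times[s/k-v,\ s/k],\qquad1\le r,s\le k,\quad\gcd(r,s,k)=1.$$
They are disjoint and number at least $6k^2/\pi^2$, so the area $|A_k|$ is of order $1/k$.

Let $k<k'$ and $g=\gcd(k,k')$. The differences $r/k-r'/k'$ are multiples of $g/(kk')$, and each value occurs at most $g$ times. Thus at most $2ukk'$ pairs $(r,r')$ give a nonzero difference of modulus at most $u$, and similarly for $(s,s')$ and $v$. By primitivity, the two differences cannot both vanish. Hence
$$|A_k\cap A_{k'}|\le Ck'^{-3}\big(uv\,k^2k'^2+gv\,kk'\big)\le\frac C{kk'}+\frac{Cg}{k^{1/4}k'^2}.$$
The sum of the last term over all $k<k'$ is at most $Ck'^{-5/4}$ times the number of divisors of $k'$, and this is summable in $k'$. So (2) holds, and a set of $z$ of positive area lies in infinitely many $A_k$.

Fix such a $z$ in the open square, and a large $k$ with $z\in A_k$. We have $N^{-1/2}\le k^{-7/4}$ and $(N/k)^{-1/2}\le k^{-5/4}$. Therefore, with probability at least $c$, the $r$-th cut of the first axis falls in $(r/k,\ r/k+u]$ and the $s$-th cut of the $r$-th strip falls in $(s/k,\ s/k+v]$. Under (3), the upper right corner $z^*$ of the cell of $z$ then lies in $z+[0,2u]\times[0,2v]$.

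Choose $i$ with $2k\le16^i<32k$. The dyadic rectangles with sides $2^{-7i}$ and $2^{-5i}$ have area at most $k^{-3}/8$, and their sides exceed $4u$ and $4v$. Independently of the cuts, $z+\omega$ falls in the lower left quarter of its rectangle with probability $1/4$. In that case $z^*+\omega$ lies in the same rectangle.

With probability tending to one, reduction modulo 1 does not split the translated cell, so that $\psi\le\psi(z^*)$ on the cell. Every point $z'$ of the cell with $\psi(z')\ge\psi(z)$ then has $z'+\omega$ in that same dyadic rectangle. By Lemma 1, at most $n'/4$ observations are of this kind. Hence $k$ is critical with probability at least $c/4-o(1)$, and Lemma 6(a) applies.

For $\beta<4$, the repetitions among the fractions are separated by the sampling error of the cuts.

**Lemma 9.** If $\beta<4$ and $H(S)=\infty$, then $S$ is not strongly universal.

**Proof.** Take $\ell=1$, let $z$ be uniform, and discard finitely many small members of $S$. Let $U_k$ be the number of the first $N$ observations whose first coordinate is below $z$. It is uniform on $\{0,\ldots,N\}$. Consider the events
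$$A_{kr}=\Big\{\frac rk-\frac1{4k^2}\le\frac{U_k}N<\frac rk\Big\},\qquad\frac k3\le r\le\frac{2k}3,\quad\gcd(r,k)\le k^{(4-\beta)/3},$$
and let $A_k$ be their union over $r$. On $A_k$, the number $k$ is critical for $z$. Since $k$ has $k^{o(1)}$ divisors, the condition on the common divisor excludes only $o(k)$ values of $r$. Thus $P(A_k)$ is of order $1/k$.

Let $k<k'$, with sample sizes $N<N'$, and put $\sigma^2=1/N-1/N'$. Given $U_{k'}=i'$ with $1/4\le i'/N'\le3/4$, the variable $U_k$ is hypergeometric. Its mean is $Ni'/N'$, and its variance is of order $N^2\sigma^2\ge N/(k+1)$. The standard exponential bound for log-concave probabilities gives
$$P[U_k=i\mid U_{k'}=i']\le\frac C{N\sigma}\exp\Big(-\frac c\sigma\Big|\frac iN-\frac{i'}{N'}\Big|\Big).$$
Put $\tau=\max(\sigma,k^{-2})$ and $\Delta=r/k-r'/k'$. On $A_{kr}\cap A_{k'r'}$ we have $|i/N-i'/N'|\ge|\Delta|-k^{-2}$. Sum over $i$, by counting terms if $\sigma\ge k^{-2}$ and as a geometric series otherwise. Since $P(A_{k'r'})\le Ck'^{-2}$, we get
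$$P(A_{kr}\cap A_{k'r'})\le\frac C{k^2k'^2\tau}\,e^{-c|\Delta|/\tau}. \tag{7}$$

As in Lemma 8, $\Delta$ is a multiple of $g/(kk')$, and each value occurs at most $g$ times. The terms with $\Delta\ne0$ therefore contribute at most $C/(kk')$ to $P(A_k\cap A_{k'})$.

For the terms with $\Delta=0$, fix $k$ and $r$, and put $a=\gcd(r,k)$. Then $k'=ka'/a$ for some integer $a'>a$. Hence $N'/N\ge1+1/a$, and $\tau\ge\sigma\ge c(aN)^{-1/2}$. The sum of (7) over all these $k'$ is at most
$$Ck^{-2}(aN)^{1/2}\sum_{a'>a}\frac{a^2}{k^2a'^2}\le Ck^{-4}a^{3/2}k^{\beta/2}\le Ck^{-2}.$$
Summing over $r$ gives at most $C/k$. So (2) holds, and Lemma 6(b) applies.

## 6. The exact conditions on $n$ and $k$.

We can now state the answer. Recall that $h\ge2$, that $n=\lceil k^\gamma\rceil$, and that universality refers to all distributions satisfying (i)–(iv).

**Theorem 2.** (a) If $h=2$ and $\gamma\ge2$, then $S$ is strongly universal if and only if $R(S)<\infty$.

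(b) If $h=2$ and $\gamma<2$, or if $h\ge3$, then $S$ is strongly universal if and only if $H(S)<\infty$.

**Proof.** Sufficiency is Lemma 4. A strongly universal set is weakly universal, so necessity in (a) follows from Lemma 7. In (b), Lemma 9 applies if $\beta<4$, and Lemma 8 applies otherwise.

**Theorem 3.** (a) If $h=2$ and $\gamma<2$, or if $h=3$ and $\gamma<1/2$, then every $S$ is weakly universal.

(b) In all other cases, $S$ is weakly universal if and only if it is strongly universal.

**Proof.** Part (a) is Lemma 5. Part (b) follows from Theorem 2 and Lemmas 7 and 8.

Whenever universality fails, it fails for a distribution of the form (5), with a linear quantile function and normal errors. The perfect squares are always strongly universal. The set of all integers and the set of primes never are, since both series diverge for them. The value $\gamma=2$, at which the usual bias $1/k$ and sampling error $n^{-1/2}$ are balanced, falls under Theorem 3(b) in every dimension $h\ge2$.

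It remains to show that the two conditions in Theorem 2 are different. We adapt the idea of the counterexample of Duffin and Schaeffer [6]. Let $\lambda_T$ be the density in the theorem of Erdős, and put $M=(2T)!$. For a prime $q>2T$, let
$$S_{T,q}=\{qM/t:\ T<t\le2T,\ t\in\mathbb Z\}.$$
A rational in $(0,1]$ can be written with a denominator in this set exactly when it equals $j/(qM)$, where $j$ has a divisor in $(T,2T]$. There are $\lambda_TqM$ such rationals. Hence
$$R(S_{T,q})\le\lambda_TqM\Big(\frac{2T}{qM}\Big)^2\le4\lambda_TH(S_{T,q}).$$
Sets with different $q$ are disjoint, because $q$ is the largest prime factor of each member. Also $H(S_{T,q})$ is proportional to $1/q$ for fixed $T$, and the reciprocals of the primes have an infinite sum.

For each $i$, choose $T_i$ with $\lambda_{T_i}\le2^{-i}$. Then choose finitely many large primes $q$, not used before, so that the numbers $H(S_{T_i,q})$ have a sum between 1 and 2. Let $S$ be the union of all the sets chosen. Then $H(S)=\infty$, while $R(S)\le8$ because $R$ is subadditive. With two variates, this $S$ is strongly universal for $n=k^2$ but not for $n=\lceil k^\gamma\rceil$ with any $\gamma<2$. With three or more variates, it is not strongly universal for any $\gamma$.
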